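\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{From the Lipschitz Constant to the Coupling Constant:\\
Parallel Block Decomposition in Tseng's Algorithm\\ and Its Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the Lipschitz constant in Tseng's algorithm can be reduced when the backward step has to split into $n$ independent subproblems. Consider $0\in Ax+Bx$ on a product of $n$ Hilbert spaces, where $A$ is separable, $A+B$ is maximally monotone and the block subproblems are solvable. We assume only that each group of components of $B$ is $L$-Lipschitz in the variables outside the group. A parallel form of Tseng's algorithm then converges as if $B$ had Lipschitz constant $(\log n+\sqrt2)L$. For linear $B$ the logarithm is not needed. For nonlinear $B$ and infinite-dimensional blocks, no method based on parallel block solves can avoid it: for every $n\ge2$ we prove upper and lower bounds of the same order on the number of rounds. They cover monotone inclusions, strongly monotone inclusions with modulus at most $L\log n$ and, for deterministic methods, convex minimization. We also reduce the factor $n$ in the classical rate of cyclic coordinate descent for general smooth convex functions to $O(\log^2n)$, and to $O(\log n)$ with a shorter step.
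\end{abstract}

\section{Introduction}
Constrained minimization, saddle point problems and Nash equilibrium problems lead to the inclusion
\begin{equation}\label{main}
0\in Ax+Bx
\end{equation}
in a real Hilbert space $H$, with $A$ set-valued and $B$ single-valued. When $B$ is $K$-Lipschitz, a standard method is Tseng's algorithm \cite{Tseng}
\begin{equation}\label{tseng}
y_k=J_{\gamma A}(x_k-\gamma Bx_k),\qquad x_{k+1}=y_k+\gamma(Bx_k-By_k),
\end{equation}
where $J_{\gamma A}=(\Id+\gamma A)^{-1}$ and $0<\gamma<1/K$. Its iteration bounds are proportional to $K$. Le, Tran, Pham and Vo \cite{LTPV} proved that maximal monotonicity of the sum is enough for convergence, as long as the resolvent is well defined. A stiff part of $B$ can therefore be moved into $A$, and in their examples this lowers $K$ by many orders of magnitude.

How far can the constant be reduced? The question requires a restriction on the backward step, since otherwise one could move everything into $A$. For large problems there is a natural restriction. The variable consists of $n$ blocks, held by different processors or players, and the backward step must split into $n$ problems in one block each.

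If $B$ is linear, one moves its block diagonal into $A$, and what remains is the norm of the off-diagonal part. For nonlinear $B$ the corresponding quantity is the \emph{coupling constant} $L$ defined in Section~\ref{sec2}. For smooth $B$ it agrees, within a factor of $4$, with the supremum of the norms of the off-diagonal parts of the Jacobians. But now the diagonal part depends on the other blocks, and it may be impossible to remove it by any fixed separable or linear term (Example~\ref{ex1}).

One can instead renew the decomposition at each iteration, by freezing the other blocks in each subproblem. This is the nonlinear Jacobi idea. It appears in the auxiliary problem principle \cite{Cohen}, in proximal best-response methods \cite{SFPP}, and in the decoupled methods for games of Zindari et al.\ \cite{Zindari} and of Luo, Rodomanov and Stich \cite{LRS}. The last work, which obtains optimal communication bounds for two players, is the closest to ours. The analyses known to us either assume a bound on the error caused by freezing, or add up estimates for single blocks or pairs of blocks. In terms of $L$, single-block estimates lose a factor of order $\sqrt n$, and the matrix of pairwise constants can have norm $(n-1)L$ (Example~\ref{ex2}).

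We show that the true loss is $\log n$. First, the freezing error is governed by
\begin{equation}\label{Lambda}
\Lambda:=(\log n+\sqrt2)\,L,
\end{equation}
which is sharp up to the additive term $\sqrt2$ (Theorem~\ref{freeze}). It follows that $\Lambda$ can replace the Lipschitz constant in Tseng's algorithm and in its accelerated variants (Theorems~\ref{conv}--\ref{acc}). Second, no method based on parallel block solves can do better in order (Theorem~\ref{lower}). This holds even if, in each round, the method is given the frozen subproblems in their entirety.

Together these results give the following worst-case numbers of rounds, up to absolute constants. Here $n\ge2$ is arbitrary, a solution $x^*$ lies within distance $R$ of the initial point, and $\varepsilon$ is small. The upper bounds assume that the block subproblems are solvable. The lower bounds use infinite-dimensional blocks.
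\begin{center}
\renewcommand{\arraystretch}{1.3}\small
\begin{tabular}{llll}
\toprule
Problem & Goal & Rounds & Lower bound covers\\
\midrule
monotone & $d(0,(A+B)x)\le\varepsilon$ & $LR\log n/\varepsilon$ & randomized methods\\
$\alpha$-strongly monotone, & $\|x-x^*\|\le\varepsilon R$ & $(L\log n/\alpha)\log(1/\varepsilon)$ & randomized methods\\[-4pt]
\quad $\alpha\le L\log n$ &&&\\
convex minimization & $\Psi(x)-\min\Psi\le\varepsilon$ & $\sqrt{LR^2\log n/\varepsilon}$ & deterministic methods\\
\bottomrule
\end{tabular}
\end{center}
For linear operators the upper bounds hold without $\log n$. Thus nonlinear problems are harder to decompose than linear ones, by exactly this factor.

A sequential counterpart of Theorem~\ref{freeze} applies to cyclic block coordinate descent. For a convex function with $K$-Lipschitz gradient and step $1/K$, the bound of Beck and Tetruashvili \cite{BT} has an extra factor of order $n$ compared with gradient descent. This factor was reduced to $\log^2n$ for quadratic and other structured problems \cite{SunHong,Li}, using the norm of triangular truncation of matrices; see also \cite{Oswald}, and \cite{SD} for bounds in terms of a different Lipschitz constant. To our knowledge no such bound was available for general smooth convex functions. Theorem~\ref{ccd} provides it.

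Section~\ref{sec2} introduces the coupling constant. Section~\ref{sec3} contains the results and their proofs. Two examples are worked out in Section~\ref{sec4}, and Section~\ref{sec5} lists some open questions.

\section{Notations and preliminaries}\label{sec2}
Throughout, $n\ge2$, $\log$ is the natural logarithm, and $H=H_1\times\dots\times H_n$ is a product of real Hilbert spaces with $\|x\|^2=\sum_i\|x^i\|^2$. For $S\subset\{1,\dots,n\}$ we put $x^S=(x^i)_{i\in S}$. The point obtained from $x$ by replacing $x^i$ with $u$ is written $(u,x^{-i})$. For $B:H\to H$ we write $B_i(x)=(Bx)^i$ and $B_S(x)=(Bx)^S$. The distance from $x$ to a set $C$ is $d(x,C)$. In $\R^n$, the standard basis is $e_1,\dots,e_n$ and $\one=(1,\dots,1)$.

An operator $\mathcal A:H\rightrightarrows H$ is \emph{$\alpha$-strongly monotone} if $\ip{v-w}{x-y}\ge\alpha\|x-y\|^2$ whenever $v\in\mathcal Ax$ and $w\in\mathcal Ay$, and \emph{monotone} if this holds with $\alpha=0$. We refer to \cite{BC} for the standard facts on maximally monotone operators. An operator $A$ is \emph{separable} if $Ax=A_1x^1\times\dots\times A_nx^n$.

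We say that $B:H\to H$ is \emph{$L$-coupled} if, for every $S\subset\{1,\dots,n\}$,
\begin{equation}\label{coupled}
\|B_S(x)-B_S(y)\|\le L\|x-y\|\qquad\text{whenever }x^S=y^S.
\end{equation}
The least such $L$ is the \emph{coupling constant} of $B$. It is at most the Lipschitz constant, and it does not change when a separable map is added to $B$.

For $x\in H$, the operator $B$ \emph{frozen at $x$} is the separable map $B[x]:H\to H$ given by
\[
B[x]y=\big(B_1(y^1,x^{-1}),\dots,B_n(y^n,x^{-n})\big).
\]
Note that $B[x]x=Bx$.

\begin{lemma}\label{jac}
Let $B$ be continuously differentiable.
\begin{enumerate}
\item[i)] If each $B'(x)$ is within operator norm distance $L$ of a block diagonal operator, which may depend on $x$, then $B$ is $L$-coupled.
\item[ii)] If $B$ is $L$-coupled, then the off-diagonal part of each $B'(x)$ has norm at most $4L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P_S$ be the projection onto the blocks in $S$. By differentiation and by integration along segments, \eqref{coupled} is equivalent to $\|P_SB'(x)P_{S^c}\|\le L$ for all $x$ and $S$. This gives i), because $P_SDP_{S^c}=0$ for block diagonal $D$. The average of $P_SB'(x)P_{S^c}$ over all $S$ is one quarter of the off-diagonal part, which gives ii).
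\end{proof}

\begin{lemma}[Opial; see \cite{BC}]\label{opial}
Let $Z\subset H$ be nonempty. If $\|x_k-z\|$ converges for each $z\in Z$ and all weak sequential cluster points of $(x_k)$ lie in $Z$, then $(x_k)$ converges weakly to a point of $Z$.
\end{lemma}

\section{Main results}\label{sec3}

\subsection{The Freezing Error}
The $n$ components of $B[x]y$ are values of $B$ at $n$ different points, so \eqref{coupled} cannot be applied to them jointly. We connect $x$ to $y$ by a random path along which the blocks reach their destinations at different times. Condition \eqref{coupled} is then applied to the blocks that have already arrived.

\begin{theorem}\label{freeze}
If $B$ is $L$-coupled, then
\[
\|By-B[x]y\|\le(\log n+\sqrt2)\,L\,\|y-x\|\qquad\text{for all }x,y\in H.
\]
The factor $\log n+\sqrt2$ cannot be replaced by a number smaller than $\log n$, even for gradients of smooth convex functions on $\R^n$.
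\end{theorem}
\begin{proof}
Put $h=y-x$, and let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. For $p\in[0,1]$ define random points $z(p),w(p)\in H$ by
\[
z^j(p)=x^j+\min\{1,p/U_j\}\,h^j,\qquad w(p)=B[z(p)]y .
\]
Then $w(0)=B[x]y$ and $w(1)=By$. By \eqref{coupled} with $S=\{i\}$, the map $B_i(y^i,\cdot)$ is $L$-Lipschitz, so $w(p)$ is measurable and bounded. We use the norm $\|w\|_2=(\E\|w\|^2)^{1/2}$.

Let $0<p<q\le1$ and $S=\{j:U_j\le p\}$. For $j\in S$ we have $z^j(p)=z^j(q)=y^j$. For $j\notin S$ we have $\|z^j(q)-z^j(p)\|\le(q-p)\|h^j\|/U_j$. Hence
\[
\E\|z(q)-z(p)\|^2\le(q-p)^2\|h\|^2\int_p^1\frac{du}{u^2}\le\frac{(q-p)^2}{p}\|h\|^2 .
\]
The difference $w^i(q)-w^i(p)$ does not depend on $U_i$. It is therefore independent of the event $\{i\in S\}$, which has probability $p$. On that event it equals $B_i(z(q))-B_i(z(p))$. Consequently
\begin{align*}
p\,\|w(q)-w(p)\|_2^2&=\E\sum_{i\in S}\|w^i(q)-w^i(p)\|^2\\
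&=\E\|B_S(z(q))-B_S(z(p))\|^2\le L^2\,\E\|z(q)-z(p)\|^2 .
\end{align*}
Thus $\|w(q)-w(p)\|_2\le L\|h\|(q-p)/p$. Summing over partitions of $[1/n,1]$ with mesh tending to zero, we get
\[
\|w(1)-w(1/n)\|_2\le L\|h\|\log n .
\]
On the remaining interval we estimate each block separately. Since $\E\min\{1,p/U_j\}^2\le2p$,
\[
\|w(1/n)-w(0)\|_2^2\le nL^2\,\E\|z(1/n)-x\|^2\le2L^2\|h\|^2 .
\]
The triangle inequality gives the bound. The last assertion is proved in Example~\ref{ex2}.
\end{proof}

\subsection{Weak and Linear Convergence}
We study \eqref{main} under two assumptions.

\medskip
\noindent\textbf{Assumption 1.} The operator $A$ is separable, and $B:H\to H$ is $L$-coupled with $L>0$.

\medskip
\noindent\textbf{Assumption 2.} The sum $A+B$ is maximally monotone, and $J_{\gamma(A+B[x])}$ has nonempty values on $H$ for all $\gamma>0$ and $x\in H$.

\medskip
As in \cite{LTPV}, the two operators need not be monotone individually. Assumption~2 is automatic when each $A_i$ is maximally monotone and $B$ is monotone and continuous, since $A+B$ and $A+B[x]$ are then maximally monotone.

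With $\Lambda$ as in \eqref{Lambda} and $x_0\in H$, consider the iteration
\begin{equation}\label{alg}
\begin{cases}
y_k\in J_{\gamma(A+B[x_k])}(x_k),\\
x_{k+1}=y_k+\gamma\big(B[x_k]y_k-By_k\big).
\end{cases}
\end{equation}
Its first line consists of the $n$ independent inclusions
\[
x_k^i\in y_k^i+\gamma A_iy_k^i+\gamma B_i(y_k^i,x_k^{-i}).
\]
If no $B_i$ depends on $x^i$, then \eqref{alg} is \eqref{tseng}. The iteration belongs to the hybrid proximal extragradient family of Solodov and Svaiter \cite{SS}, and its first line is a warped resolvent in the sense of \cite{BuiC}. What is new is the range of step-sizes. Given Theorem~\ref{freeze}, the proof follows \cite{SS,LTPV}.

\begin{theorem}\label{conv}
Let Assumptions 1 and 2 hold, and let $(x_k)$ be generated by \eqref{alg}.
\begin{enumerate}
\item[i)] If \eqref{main} has a solution and $0<\gamma<1/\Lambda$, then $(x_k)$ converges weakly to a solution.
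\item[ii)] If $A+B$ is $\alpha$-strongly monotone with $\alpha>0$, and $\gamma>0$ satisfies $\gamma^2\Lambda^2\le1-2\gamma\alpha$, then the unique solution $x^*$ satisfies
\[
\|x_k-x^*\|^2\le(1-\gamma\alpha)^k\|x_0-x^*\|^2 .
\]
One may take $\gamma=1/(\Lambda+2\alpha)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $v_k=(x_k-x_{k+1})/\gamma$. By \eqref{alg} and Theorem~\ref{freeze},
\begin{equation}\label{hpe}
v_k\in(A+B)y_k,\qquad\|x_k-\gamma v_k-y_k\|\le\gamma\Lambda\|x_k-y_k\|.
\end{equation}
Let $x^*$ be a solution, and set $\alpha=0$ in case i). Then
\begin{align}
\|x_{k+1}-x^*\|^2&=\|x_k-x^*\|^2+\|x_{k+1}-y_k\|^2-\|x_k-y_k\|^2-2\gamma\ip{v_k}{y_k-x^*}\notag\\
&\le\|x_k-x^*\|^2-(1-\gamma^2\Lambda^2)\|x_k-y_k\|^2-2\gamma\alpha\|y_k-x^*\|^2.\label{fejer}
\end{align}
In case i), $\|x_k-x^*\|$ converges and $x_k-y_k\to0$, so $v_k\to0$ by \eqref{hpe}. The graph of $A+B$ is sequentially closed in the weak$\times$strong topology. Hence every weak sequential cluster point of $(x_k)$ is a solution, and Lemma~\ref{opial} applies.

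In case ii), the terms subtracted in \eqref{fejer} add up to at least
\[
2\gamma\alpha\big(\|x_k-y_k\|^2+\|y_k-x^*\|^2\big)\ge\gamma\alpha\|x_k-x^*\|^2 .\qedhere
\]
\end{proof}

\begin{remark}\label{rem}
i) If $B$ is bounded and linear, then $By-B[x]y$ is the off-diagonal part of $B$ applied to $y-x$. By Lemma~\ref{jac}, $\Lambda$ can be replaced by $4L$, here and in the next subsection.

ii) Suppose the blocks can be coloured with $\chi\ge2$ colours so that $B_i$ does not depend on $x^j$ when $i\ne j$ have the same colour. Applying Theorem~\ref{freeze} to the colour classes, we may replace $n$ by $\chi$ in \eqref{Lambda}.
\end{remark}

\subsection{Rates without Strong Monotonicity}
In a \emph{round}, a method selects finitely many points $x\in H$ and receives the entire frozen operator $B[x]$ for each of them. The operator $A$ is known, and computation between rounds is free. One round thus allows full evaluations of $B$, exact or proximal best responses of all blocks in parallel, and any number of local steps. For $B=\nabla f$, a round in a minimization problem also returns the functions $u\mapsto f(u,x^{-i})$. An iteration of \eqref{alg} takes two rounds, with the single points $x_k$ and $y_k$.

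The next two theorems combine \eqref{hpe} with known outer schemes: recursive regularization \cite{AZ,CL} and the acceleration of Monteiro and Svaiter \cite{MS}.

\begin{theorem}\label{res}
Let Assumptions 1 and 2 hold, and let \eqref{main} have a solution within distance $R$ of $x_0$. For every integer $\tau\ge0$, at most $18\cdot2^\tau$ rounds suffice to find $y$ with
\[
d\big(0,(A+B)y\big)\le12\cdot2^{-\tau}\Lambda R .
\]
\end{theorem}
\begin{proof}
Set $\gamma=1/(3\Lambda)$, $\mathcal A_0=A+B$ and $z_0=x_0$, and let $z_0^*$ be the given solution. For $s=1,\dots,\tau$ put
\[
\alpha_s=2^{s-\tau}\Lambda,\qquad \mathcal A_s=\mathcal A_{s-1}+\alpha_s(\Id-z_{s-1}).
\]
Let $z_s^*$ be the zero of $\mathcal A_s$. Let $z_s$ be the result of $9\cdot2^{\tau-s}$ iterations of \eqref{alg} for $\mathcal A_s$, started at $z_{s-1}$. The added terms are placed in $A$. They only change the parameter and the argument of the resolvent, so both assumptions remain valid.

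Theorem~\ref{conv} ii) applies with modulus $\alpha_s\le\Lambda$. Since $e^{-3}\le1/16$, it gives $\|z_s-z_s^*\|\le\frac14\|z_{s-1}-z_s^*\|$. Moreover $z_s^*=J_{\mathcal A_{s-1}/\alpha_s}(z_{s-1})$, so $\|z_{s-1}-z_s^*\|\le\|z_{s-1}-z_{s-1}^*\|$. By induction,
\[
\|z_s-z_s^*\|\le4^{-s}R,\qquad\|z_s-z_{s-1}\|\le5\cdot4^{-s}R .
\]
One more iteration for $\mathcal A_\tau$, started at $z_\tau$, produces $y$ and $v\in\mathcal A_\tau y$. By \eqref{fejer} and \eqref{hpe},
\[
\|y-z_\tau\|\le\sqrt{9/8}\;4^{-\tau}R\le5\cdot4^{-\tau-1}R,\qquad\|v\|\le4\Lambda\|y-z_\tau\|\le5\cdot4^{-\tau}\Lambda R .
\]
It follows that $\|y-z_{s-1}\|\le\frac{20}{3}4^{-s}R$. The vector $v-\sum_s\alpha_s(y-z_{s-1})$ belongs to $(A+B)y$, and its norm is at most $(5+\frac{20}3)2^{-\tau}\Lambda R$. The number of iterations is at most $9\cdot2^\tau$.
\end{proof}

Now consider the minimization of
\begin{equation}\label{Psi}
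\Psi(x)=f(x)+\sum_{i=1}^n\psi_i(x^i),
\end{equation}
where $f:H\to\R$ is convex and continuously differentiable, and each $\psi_i$ is proper, lower semicontinuous and convex. This is \eqref{main} with $A_i=\partial\psi_i$ and $B=\nabla f$, and Assumption~2 holds.

\begin{theorem}\label{acc}
Suppose that $\nabla f$ is $L$-coupled with $L>0$, and that $\Psi$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. For every $k\ge1$, $2k$ rounds suffice to find $y_k$ with
\[
\Psi(y_k)-\min\Psi\le\frac{2\Lambda R^2}{k(k+1)} .
\]
\end{theorem}
\begin{proof}
Set $\gamma=1/\Lambda$, $a_k=\gamma(k+1)/2$ and $b_k=\gamma k(k+1)/4$. Then $b_{k+1}=b_k+a_k$ and $a_k^2\le\gamma b_{k+1}$. Start from $y_0=z_0=x_0$. At step $k$, perform one iteration of \eqref{alg} from
\[
w=(b_ky_k+a_kz_k)/b_{k+1}.
\]
Denote the pair in \eqref{hpe} by $(y_{k+1},v)$, and put $z_{k+1}=z_k-a_kv$. Then $v\in\partial\Psi(y_{k+1})$, and squaring the inequality in \eqref{hpe} gives $\ip{v}{y_{k+1}-w}\le-\frac\gamma2\|v\|^2$.

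Write $\Delta_k=\Psi(y_k)-\min\Psi$, with the convention $b_0\Delta_0=0$. By convexity,
\begin{align*}
b_{k+1}\Delta_{k+1}-b_k\Delta_k&\le\ip{v}{b_k(y_{k+1}-y_k)+a_k(y_{k+1}-x^*)}\\
&=b_{k+1}\ip v{y_{k+1}-w}+a_k\ip v{z_k-x^*}\\
&\le-\tfrac12a_k^2\|v\|^2+a_k\ip v{z_k-x^*}=\tfrac12\|z_k-x^*\|^2-\tfrac12\|z_{k+1}-x^*\|^2 .
\end{align*}
Summation gives $b_k\Delta_k\le R^2/2$.
\end{proof}

\subsection{Lower Bounds}
The sharpness of Theorem~\ref{freeze} does not exclude a different algorithm that avoids the logarithm. We now exclude it.

An \emph{$N$-round method} chooses the points of each round, and finally an output $\hat x\in H$, as arbitrary functions of the earlier answers. It may know all constants of the problem class. A randomized method also uses a random seed. We assume that on each fixed problem the selected points, their number and the output are measurable functions of the seed.

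\begin{theorem}\label{lower}
Let $n\ge2$, $N\ge1$, $L,R>0$, $H_1=\dots=H_n=\ell^2$ and $A=0$.
\begin{enumerate}
\item[i)] For every randomized $N$-round method there is a monotone, Lipschitz, $L$-coupled operator $B$, with a zero of norm at most $R$, such that with probability at least $1/2$
\[
\|B\hat x\|\ge\frac{LR\log n}{12(N+1)} .
\]
\item[ii)] For every $\alpha>0$ and every randomized $N$-round method there is an $\alpha$-strongly monotone, Lipschitz, $L$-coupled operator $B$, whose zero $x^*$ has norm at most $R$, such that with probability at least $1/2$
\[
\|\hat x-x^*\|\ge\frac R2\Big(1+\frac{6\alpha}{L\log n}\Big)^{-N}.
\]
\item[iii)] For every deterministic $N$-round method there is a convex function $f$, with Lipschitz and $L$-coupled gradient and with a minimizer of norm at most $R$, such that
\[
f(\hat x)-\min f\ge\frac{LR^2\log n}{48(2N+1)^2} .
\]
\end{enumerate}
\end{theorem}

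The proof uses a chain in which each round uncovers one link, as in \cite{Nesterov,AS,PR}, and a dead zone to handle randomization, as in \cite{WS}. The new element is the link. It must pass on a common move of all $n$ blocks without any loss, show nothing to a block that moves alone, and have coupling constant $O(1/\log n)$. For large $n$ no linear map can do this, by Lemma~\ref{jac} ii). Our construction is a convex variant of the map $z\mapsto(z_i\log(|z_i|/\|z\|))_i$, which Kalton and Peck \cite{KP} introduced in Banach space theory.

\begin{lemma}\label{link}
For every $n\ge2$ there is a convex, continuously differentiable function $g:\R^n\to[0,\infty)$ with
\[
g(z+t\one)=g(z),\qquad g(te_i)=t^2/2\qquad(z\in\R^n,\ t\in\R,\ 1\le i\le n),
\]
such that $\Phi:=\Id-\nabla g$ is nonexpansive and $(6/\log n)$-coupled, the blocks being the coordinates. In particular,
\begin{equation}\label{Phi}
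\Phi(t\one)=t\one,\qquad\ip{\Phi(z)}\one=\ip z\one,\qquad\Phi_i(te_i)=0 .
\end{equation}
\end{lemma}
\begin{proof}
The identities \eqref{Phi} follow from the stated properties of $g$: it attains its minimum $0$ on $\R\one$, it is constant in the direction $\one$, and $\partial_ig(te_i)=t$.

Let $e=\one/\sqrt n$ and $P=I-ee^T$. For $n<32$ take $g(z)=\frac n{2(n-1)}\|Pz\|^2$. Its Hessian lies between $0$ and $2I$. Hence $\Phi$ is nonexpansive, and its coupling constant is at most $1\le6/\log n$.

Let $n\ge32$. Define $G(0)=0$ and, for $z\ne0$,
\[
G(z)=\frac{\|z\|^2}{2n}\sum_{i=1}^n(1+r_i)\log(1+r_i),\qquad r_i=\frac{nz_i^2}{\|z\|^2}.
\]
This function is nonnegative, even, homogeneous of degree two and smooth away from $0$. Hence it is continuously differentiable. Put $d_i=\log(1+r_i)$ and $\bar d=\frac1n\sum_id_i$. Since $\sum_ir_i=n$, we have $0\le\bar d\le1$, and differentiation gives
\[
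\partial_iG(z)=(d_i+\bar d)\,z_i .
\]
For $h\in\R^n$ let $w=h-\ip zhz/\|z\|^2$. The derivative of $r_i$ in the direction $h$ is $\dot r_i=2nz_iw_i/\|z\|^2$. We have $\sum_i\dot r_i=0$ and $z_ih_i=z_iw_i+\ip zh\,r_i/n$. Therefore
\begin{align*}
\ip{\nabla^2G(z)h}h&=\sum_i(d_i+\bar d)h_i^2+\sum_i\Big(z_ih_i+\frac{\ip zh}n\Big)\frac{\dot r_i}{1+r_i}\\
&=\sum_i(d_i+\bar d)h_i^2+2\sum_i\frac{r_i}{1+r_i}w_i^2 .
\end{align*}
As $\|w\|\le\|h\|$, this shows that
\[
\nabla^2G(z)=D+E,\qquad D=\operatorname{diag}(d_i),\qquad0\preceq D\preceq\log(1+n)I,\qquad0\preceq E\preceq3I .
\]
From $\log(1+r)\le\sqrt r$ we get $\|De\|^2\le\frac1n\sum_ir_i=1$. Since $PDP-D=-ee^TD-PDee^T$, it follows that
\begin{equation}\label{near}
\|P\nabla^2G(z)P-D\|\le5 .
\end{equation}

The vector $Pe_i$ has squared norm $1-1/n$, and for it $r_i=n-1$. Thus the number $\lambda:=2G(Pe_i)$, which does not depend on $i$, is at least $(1-1/n)\log n$. For $n\ge32$ this gives
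\[
\log(1+n)+3\le2\lambda,\qquad5/\lambda\le6/\log n .
\]
Set $g(z)=G(Pz)/\lambda$. The two required identities hold. Away from the line $\R\one$, the Hessian of $g$ lies between $0$ and $2I$, and by \eqref{near} it is within $6/\log n$ of a diagonal matrix. A segment either meets that line in at most one point, or lies in it, in which case $\nabla g$ vanishes on the segment. Integration along segments, as in Lemma~\ref{jac}, now shows that $g$ is convex and that $\Phi$ is nonexpansive and $(6/\log n)$-coupled.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
The substitutions $B\mapsto\theta B(\cdot/\theta)$ and $f\mapsto\theta^2f(\cdot/\theta)$, $\theta>0$, preserve $L$ and $\alpha$ and multiply the solutions by $\theta$. So in each part it is enough to treat one value of $R$, chosen independently of the method. Put $M=L\log n/6$.

\medskip
\noindent\emph{Step 1: the operators.}
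Fix $m\ge N+1$ and $\delta>0$, and let $\alpha=0$ in part i). Orthonormal vectors $u_1,\dots,u_m\in\ell^2$ will be chosen in Step~2. For $x\in H$ and $a\in\R^n$ write
\[
\xi_t(x)=\big(\ip{x^1}{u_t},\dots,\ip{x^n}{u_t}\big)\in\R^n,\qquad a\otimes u=(a_1u,\dots,a_nu)\in H .
\]
Let $\sigma$ apply the map $s\mapsto\operatorname{sign}(s)(|s|-\delta)_+$ to each coordinate. Define $T^{(0)}=0$ and, for $1\le k\le m$,
\[
T^{(k)}x=\one\otimes u_1+\sum_{t=1}^{k-1}\Phi\big(\sigma(\xi_t(x))\big)\otimes u_{t+1}.
\]
For $0\le k\le m$ set $B^{(k)}=M(\Id-T^{(k)})+\alpha\Id$.

The map $\sigma$ is separable and nonexpansive, and $\sum_t\|\xi_t(x-y)\|^2\le\|x-y\|^2$. If $x^S=y^S$, then $\sigma(\xi_t(x))$ and $\sigma(\xi_t(y))$ agree on $S$. By Lemma~\ref{link}, $T^{(k)}$ is nonexpansive and $(6/\log n)$-coupled. Hence $B^{(k)}$ is Lipschitz, $\alpha$-strongly monotone and $L$-coupled.

Let $q=M/(M+\alpha)$, $\beta_1=q$ and $\beta_{t+1}=q(\beta_t-\delta)_+$. By the first identity in \eqref{Phi}, $B^{(k)}$ vanishes at $\sum_{t\le k}\beta_t\,\one\otimes u_t$, a point of squared norm $n\sum_{t\le k}\beta_t^2$.

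The essential property is that, for $1\le k\le j\le m$,
\begin{equation}\label{hide}
\|\xi_t(x)\|_\infty\le\delta\ \text{ for all }t\ge k\quad\Longrightarrow\quad B^{(j)}[x]=B^{(k)}[x].
\end{equation}
Indeed, let $x'$ differ from such an $x$ only in block $i$. For $t\ge k$ the vector $\sigma(\xi_t(x'))$ is a multiple of $e_i$. By the last identity in \eqref{Phi}, the terms with $t\ge k$ contribute nothing to block $i$ of $T^{(j)}x'$.

\medskip
\noindent\emph{Step 2: the directions.}
Suppose $u_1,\dots,u_{k-1}$ have been chosen. Let $Y_k$ be the random finite set of all points that the method selects or outputs when run on $B^{(k-1)}$. The same seed is used for every $k$. The coordinates of an element of $\ell^2$ tend to zero. We can therefore take for $u_k$ an unused standard basis vector of $\ell^2$, of index so large that
\[
\mathbb P\big(\|\xi_k(x)\|_\infty>\delta\text{ for some }x\in Y_1\cup\dots\cup Y_k\big)\le\frac1{2m}.
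\]
This choice does not depend on the value of the seed. With probability at least $1/2$,
\begin{equation}\label{good}
\|\xi_t(x)\|_\infty\le\delta\qquad\text{for all }1\le k\le t\le m\text{ and }x\in Y_k .
\end{equation}

Assume \eqref{good}, and count the output as selection number $N+1$. We claim that, for $k\le N+1$, the first $k$ selections are the same on all $B^{(j)}$ with $j\ge k-1$. This is clear for $k=1$. Suppose it holds up to some $k\le N$. For each $r\le k$, selection $r$ is then contained in $Y_r$. By \eqref{good} and \eqref{hide}, it receives the same answers on all $B^{(j)}$ with $j\ge k$. Hence selection $k+1$ is also the same on these operators, which proves the claim.

In particular, the output $\hat x$ on $B:=B^{(m)}$ belongs to $Y_{N+1}$. So, with probability at least $1/2$,
\begin{equation}\label{tail}
\|\xi_t(\hat x)\|_\infty\le\delta\qquad(N<t\le m).
\end{equation}

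\medskip
\noindent\emph{Step 3: proof of i).}
Take $m=N+1$, $\delta=1/(2m)$ and $R=\sqrt{nm}$. As $\beta_t\le1$, every $B^{(k)}$ has a zero of norm at most $R$. The vector $w=\sum_{t\le m}\one\otimes u_t$ has norm $R$. Write $\xi_t=\xi_t(\hat x)$. The second identity in \eqref{Phi}, together with \eqref{tail}, gives
\[
\frac{\ip{B\hat x}w}M=-n+\sum_{t<m}\ip{\xi_t-\sigma(\xi_t)}\one+\ip{\xi_m}\one\le-n+nm\delta=-\frac n2 .
\]
Therefore $\|B\hat x\|\ge Mn/(2R)=MR/(2m)$.

\medskip
\noindent\emph{Step 4: proof of ii).}
Here $q<1$, and $\beta_t\to q^t$ as $\delta\to0$. Choose first $m$ large and then $\delta$ small, so that
\[
\sum_{N<t\le m}(\beta_t-\delta)_+^2\ge\frac{q^{2N}}4\sum_{t\le m}\beta_t^2 .
\]
Take $R^2=n\sum_{t\le m}\beta_t^2$. By \eqref{tail},
\[
\|\hat x-x^*\|^2\ge n\sum_{N<t\le m}(\beta_t-\delta)_+^2\ge q^{2N}R^2/4 .
\]

\medskip
\noindent\emph{Step 5: proof of iii).}
Take $m=2N+1$ and $R=\sqrt{nm}$. The function $\omega(z)=\frac12\|z\|^2-g(z)$ vanishes on the coordinate axes and has gradient $\Phi$. Writing $\xi_t=\xi_t(x)$, define $\varphi^{(0)}(x)=\frac12\|x\|^2$ and
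\[
\varphi^{(k)}(x)=\frac12\|x\|^2+\frac n4-\frac12\ip{\xi_1}\one-\frac14\sum_{t<k}\omega(\xi_t+\xi_{t+1}),\qquad1\le k\le m .
\]
Apart from a separable affine map, $\nabla\varphi^{(k)}$ equals
\[
-\frac14\sum_{t<k}\Phi(\xi_t+\xi_{t+1})\otimes(u_t+u_{t+1}).
\]
The linear map $x\mapsto(\xi_t+\xi_{t+1})_{t<k}$ and its adjoint act on each block separately and have norm at most $2$. Hence $\nabla\varphi^{(k)}$ is Lipschitz and $(6/\log n)$-coupled, and $M\varphi^{(k)}$ has an $L$-coupled gradient.

Let $x_\perp=x-\sum_{t\le k}\xi_t\otimes u_t$. The parallelogram law gives
\begin{equation}\label{chain}
\begin{split}
\varphi^{(k)}(x)={}&\frac14\|\one-\xi_1\|^2+\frac18\sum_{t<k}\|\xi_t-\xi_{t+1}\|^2+\frac14\|\xi_k\|^2\\
&+\frac14\sum_{t<k}g(\xi_t+\xi_{t+1})+\frac12\|x_\perp\|^2 .
\end{split}
\end{equation}
Thus $\varphi^{(k)}$ is convex. The vectors in the first line add up to $\one$, and the reciprocals of their weights add up to $8k$. By the Cauchy--Schwarz inequality, $\varphi^{(k)}\ge n/(8k)$. Equality holds for $x_\perp=0$ and $\xi_t=(1-\frac{2t-1}{2k})\one$, a point of norm at most $R$.

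Suppose $1\le k\le j$ and $\xi_t(x)=0$ for all $t\ge k$. Since $\omega$ vanishes on the axes, $\varphi^{(j)}$ and $\varphi^{(k)}$ agree at every point that differs from $x$ in one block. This is the analogue of \eqref{hide} with $\delta=0$. Repeat Step~2 for the functions $M\varphi^{(k)}$. The sets $Y_k$ are now deterministic, so we can choose the unit vector $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to all blocks of all points of $Y_1\cup\dots\cup Y_k$. Then the output on $f:=M\varphi^{(m)}$ satisfies $\xi_{N+1}(\hat x)=0$.

Applying the Cauchy--Schwarz inequality to the first $N+1$ squares in \eqref{chain}, we get $\varphi^{(m)}(\hat x)\ge n/(4+8N)=n/(4m)$. Finally,
\[
f(\hat x)-\min f\ge\frac{Mn}{8m}=\frac{MR^2}{8m^2}.\qedhere
\]
\end{proof}

\begin{remark}
For deterministic methods with a bounded number of points per round, one can choose $u_k$ by orthogonality in all three parts. Blocks of a sufficiently large finite dimension are then enough.
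\end{remark}

\subsection{Cyclic Coordinate Descent}
We finish with the sequential counterpart of Theorem~\ref{freeze}. Let $\nu=\lceil\log_2n\rceil$. For linear maps the next lemma is the classical logarithmic bound for triangular truncation, whose order is sharp \cite{KwP}. We use the same dyadic decomposition, and observe that it can be arranged as a telescoping sum which needs no linearity.

\begin{lemma}\label{tri}
Let $B$ be $L$-coupled, let $x,y\in H$, and put $p_i=(y^1,\dots,y^i,x^{i+1},\dots,x^n)$. Then
\[
\Big(\sum_{i=1}^n\|B_i(y)-B_i(p_i)\|^2\Big)^{1/2}\le\nu L\|y-x\| .
\]
\end{lemma}
\begin{proof}
Put $i_r=\min\{n,2^r\lceil i/2^r\rceil\}$, so that $i_0=i$ and $i_\nu=n$. Then
\[
B_i(y)-B_i(p_i)=\sum_{r=0}^{\nu-1}w_r^i,\qquad w_r^i:=B_i(p_{i_{r+1}})-B_i(p_{i_r}).
\]
Fix $r$, and cut $\{1,\dots,n\}$ into consecutive intervals of length $2^{r+1}$, the last possibly shorter. In one such interval, let $S$ consist of its first $2^r$ indices (all of them, if there are fewer), and let $S'$ be the rest.

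For $i\in S'$ we have $i_r=i_{r+1}$, so $w_r^i=0$. For $i\in S$ we have $i_r=\max S$ and $i_{r+1}=\max(S\cup S')$. The two corresponding points do not depend on $i\in S$, and they differ only in the blocks of $S'$. By \eqref{coupled}, $\|w_r^S\|\le L\|y^{S'}-x^{S'}\|$. Adding the squares over the intervals gives $\|w_r\|\le L\|y-x\|$. It remains to sum over $r$.
\end{proof}

For problem \eqref{Psi}, one sweep of the cyclic block proximal gradient method is
\begin{equation}\label{cyc}
x_{k+1}^i=J_{\gamma\partial\psi_i}\big(x_k^i-\gamma\nabla_if(x_{k+1}^1,\dots,x_{k+1}^{i-1},x_k^i,\dots,x_k^n)\big),\qquad i=1,\dots,n .
\end{equation}

\begin{theorem}\label{ccd}
In \eqref{Psi}, suppose that $\nabla f$ is $L$-coupled and that each $\nabla_if$ is $K$-Lipschitz in $x^i$. Suppose also that $\Psi$ has a minimizer, that $\Psi(x_0)<\infty$, and that
\[
R_0:=\sup\{d(x,\operatorname{argmin}\Psi):\Psi(x)\le\Psi(x_0)\}<\infty .
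\]
Let $(x_k)$ be generated by \eqref{cyc} with $0<\gamma\le1/K$, and put $\Delta_k=\Psi(x_k)-\min\Psi$. Then
\[
\Delta_N\le\max\Big\{2^{-N/2}\Delta_0,\ \frac{8(1+\gamma\nu L)^2R_0^2}{\gamma N}\Big\}\qquad(N\ge1).
\]
If $\Psi$ is $\alpha$-strongly convex, then $\Delta_N\le\big(1+\gamma\alpha/(1+\gamma\nu L)^2\big)^{-N}\Delta_0$.
\end{theorem}
\begin{proof}
Write $x=x_k$, $y=x_{k+1}$, $p_0=x$, and take $p_i$ as in Lemma~\ref{tri}. By \eqref{cyc},
\[
(x^i-y^i)/\gamma-\nabla_if(p_{i-1})\in\partial\psi_i(y^i).
\]
The subgradient inequality and the descent lemma give $\Psi(p_{i-1})-\Psi(p_i)\ge(1/\gamma-K/2)\|x^i-y^i\|^2$. Hence $\Delta_k-\Delta_{k+1}\ge\|x-y\|^2/(2\gamma)$.

The vector $v$ with blocks
\[
v^i=\Big[\frac{x^i-y^i}\gamma-\nabla_if(p_{i-1})+\nabla_if(p_i)\Big]+\big[\nabla_if(y)-\nabla_if(p_i)\big]
\]
belongs to $\partial\Psi(y)$. The first bracket has norm at most $\|x^i-y^i\|/\gamma$, because a gradient step of size $\gamma\le1/K$ in block $i$ is nonexpansive. Lemma~\ref{tri} bounds the second brackets. Thus $\|v\|\le(1/\gamma+\nu L)\|x-y\|$, and
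\[
\Delta_k-\Delta_{k+1}\ge\frac{\gamma\|v\|^2}{2(1+\gamma\nu L)^2}.
\]
Under strong convexity, $\|v\|^2\ge2\alpha\Delta_{k+1}$, which gives the last assertion.

In general $\Delta_{k+1}\le R_0\|v\|$, so $\Delta_{k+1}^2\le C(\Delta_k-\Delta_{k+1})$ with $C=2(1+\gamma\nu L)^2R_0^2/\gamma$. We may assume $\Delta_N>0$. For each $k<N$, either $\Delta_{k+1}\le\Delta_k/2$, or
\[
\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac{\Delta_{k+1}}{C\Delta_k}\ge\frac1{2C}.
\]
One of the two cases occurs at least $N/2$ times. Since $(\Delta_k)$ is nonincreasing, the bound follows.
\end{proof}

\begin{remark}
If $\nabla f$ is $K$-Lipschitz, one may take $L=K$. The main term in Theorem~\ref{ccd} is then $8(1+\nu)^2KR_0^2/N$ for $\gamma=1/K$, and $32\nu KR_0^2/N$ for $\gamma=1/(\nu K)$. The bound in \cite{BT} for $\gamma=1/K$ is of order $nKR_0^2/N$.
\end{remark}

\section{Examples}\label{sec4}
In both examples $H=\R^n$ and the blocks are the coordinates, which we write with subscripts.

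\begin{example}\label{ex1}
This example shows why the decomposition has to be renewed. Let $K>0$ and
\[
B_i(x)=(K+1)x_i+\sin(Kx_i)\sin(x_{i+1}),\qquad x_{n+1}:=x_1 .
\]
The diagonal entries of the Jacobian are at least $1$. Its off-diagonal part is a weighted cyclic shift of norm at most $1$. Hence $B$ is monotone and $1$-coupled.

At $x_1=0$, the derivative $\partial_1B_1$ equals $2K+1$ if $x_2=\pi/2$, and $1$ if $x_2=-\pi/2$. If $D:\R^n\to\R^n$ is the sum of a linear map and a separable map, then the difference quotients of $D_1$ in $x_1$ do not depend on $x_2$. So the Lipschitz constant of $B-D$ is at least $K$. For every fixed decomposition of this kind, the step-size condition in \cite{LTPV} forces $\gamma<1/K$.

On the other hand, a cycle can be coloured with three colours. By Remark~\ref{rem}, iteration \eqref{alg} with $A=0$ converges for $\gamma=1/3$, whatever $K$ and $n$ are.
\end{example}

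\begin{example}\label{ex2}
Let $Bx=x\log(1+\|x\|^2)$. Its Jacobian is
\[
B'(x)=\log(1+\|x\|^2)\,I+\frac{2xx^T}{1+\|x\|^2}.
\]
This matrix is symmetric and positive semidefinite, so $B$ is the gradient of a smooth convex function. The last term is within distance $1$ of $I$, so $B$ is $1$-coupled. For $i\ne j$ we have $\sup_x|\partial_jB_i(x)|=1$. The matrix of these pairwise constants, with zero diagonal, has norm $n-1$.

For $x=0$ and $y=t\one$,
\[
\frac{\|By-B[x]y\|}{\|y-x\|}=\log\frac{1+nt^2}{1+t^2}\longrightarrow\log n\qquad(t\to\infty).
\]
This proves the last assertion of Theorem~\ref{freeze}.
\end{example}

\section{Conclusions}\label{sec5}
When the backward step consists of $n$ solvable block problems, the Lipschitz constant in Tseng's algorithm can be replaced by $(\log n+\sqrt2)L$, where $L$ measures only the interaction between blocks. For infinite-dimensional blocks, the resulting numbers of parallel rounds are optimal in order, in the three settings tabulated in the Introduction. Two questions remain open. We do not know whether the logarithm is unavoidable for blocks of fixed dimension. We also do not know the optimal total number of block solves for methods that may treat the blocks one at a time, in random or adaptive order.

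\begin{thebibliography}{99}
\small
\bibitem{AZ} Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, \emph{NeurIPS}, 2018.
\bibitem{AS} Y. Arjevani, O. Shamir, Communication complexity of distributed convex learning and optimization, \emph{NIPS}, 2015.
\bibitem{BC} H. H. Bauschke, P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BT} A. Beck, L. Tetruashvili, On the convergence of block coordinate descent type methods, \emph{SIAM J. Optim.} 23 (2013), 2037--2060.
\bibitem{BuiC} M. N. B\`ui, P. L. Combettes, Warped proximal iterations for monotone inclusions, \emph{J. Math. Anal. Appl.} 491 (2020), 124315.
\bibitem{CL} L. Chen, L. Luo, Near-optimal algorithms for making the gradient small in stochastic minimax optimization, \emph{J. Mach. Learn. Res.} 25 (2024).
\bibitem{Cohen} G. Cohen, Auxiliary problem principle extended to variational inequalities, \emph{J. Optim. Theory Appl.} 59 (1988), 325--333.
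\bibitem{KP} N. J. Kalton, N. T. Peck, Twisted sums of sequence spaces and the three space problem, \emph{Trans. Amer. Math. Soc.} 255 (1979), 1--30.
\bibitem{KwP} S. Kwapie\'n, A. Pe\l czy\'nski, The main triangle projection in matrix spaces and its applications, \emph{Studia Math.} 34 (1970), 43--68.
\bibitem{LTPV} B. K. Le, M. T. Tran, T. T. T. Pham, K. T. Vo, Reducing the Lipschitz constant in Tseng algorithm and the convergence analysis, arXiv:2609.29552, 2026.
\bibitem{Li} X. Li, T. Zhao, R. Arora, H. Liu, M. Hong, On faster convergence of cyclic block coordinate descent-type methods for strongly convex minimization, \emph{J. Mach. Learn. Res.} 18 (2018).
\bibitem{LRS} R. Luo, A. Rodomanov, S. U. Stich, Efficient gradient methods for distributed saddle problems, preprint.
\bibitem{MS} R. D. C. Monteiro, B. F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, \emph{SIAM J. Optim.} 23 (2013), 1092--1125.
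\bibitem{Nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.
\bibitem{Oswald} P. Oswald, On the convergence rate of SOR: a worst case estimate, \emph{Computing} 52 (1994), 245--255.
\bibitem{PR} J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, \emph{ICML}, 2022.
\bibitem{SFPP} G. Scutari, F. Facchinei, J.-S. Pang, D. P. Palomar, Real and complex monotone communication games, \emph{IEEE Trans. Inform. Theory} 60 (2014), 4197--4231.
\bibitem{SS} M. V. Solodov, B. F. Svaiter, A hybrid approximate extragradient--proximal point algorithm using the enlargement of a maximal monotone operator, \emph{Set-Valued Anal.} 7 (1999), 323--345.
\bibitem{SD} C. Song, J. Diakonikolas, Cyclic coordinate dual averaging with extrapolation, \emph{SIAM J. Optim.} 33 (2023), 2935--2961.
\bibitem{SunHong} R. Sun, M. Hong, Improved iteration complexity bounds of cyclic block coordinate descent for convex problems, \emph{NIPS}, 2015.
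\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, \emph{SIAM J. Control Optim.} 38 (2000), 431--446.
\bibitem{WS} B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, \emph{NIPS}, 2016.
\bibitem{Zindari} A. Zindari, P. Yazdkhasti, A. Rodomanov, T. Chavdarova, S. U. Stich, Decoupled SGDA for games with intermittent strategy communication, \emph{ICML}, 2025.
\end{thebibliography}

\end{document}
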